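# Bayesian Bandits, Delays, and a Three-Fifths Law for Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the finite-horizon multi-armed bandit problem with independent priors when each reward is observed $d$ steps after the play. The benchmark is the Bayesian optimum with immediate feedback, and the number of arms is unrestricted. Let $T$ be the horizon and $\delta=d/T$. We show that the worst-case per-step regret caused by the delay is $\delta^{3/5}$, up to factors of $\log(1/\delta)$ and $\log\log T$, whenever $\delta\ge \exp(-c\sqrt{\log T})$. The same law holds for batches: running the experiment in $r$ equal batches costs about $r^{-3/5}$.

The upper bound holds for arbitrary priors over arbitrary reward distributions on $[0,1]$. The lower bound needs only arms with three possible rewards.

## 1 Introduction

In the Bayesian multi-armed bandit problem, each of $n$ arms has an unknown reward distribution, drawn independently from a known prior. A policy makes $T$ plays and tries to maximize its expected reward. When $n$ is comparable to $T$, a policy generally cannot compete with the best arm. Goel, Guha and Munagala [5] therefore proposed measuring regret against the optimal Bayesian policy.

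They showed that if the prior of each mean has non-decreasing hazard rate, an *allocational* policy has per-step regret $O(\log\log T/\log T)$ for every $n$. Such a policy looks at its data only once. They also showed that allocational policies have constant regret on general priors. So the optimal policy does depend on timely feedback. We determine how much.

**Informational regret.** Delays and batches are well understood when the benchmark is the best arm. Delay adds a term to the regret of stochastic bandits [9], and $O(\log\log T)$ batches preserve the minimax rate [4, 11]. These bounds are vacuous for $n\ge T$. With many arms, $\Theta(\log^* n)$ rounds are needed to identify the best arm with the optimal order of samples [1]. In our setting, however, losing a constant factor in the number of plays can already cause constant regret.

**Bayesian approximation.** The closest work is by Guha, Munagala and Pál [8], who introduced the delayed version of the Bayesian problem. They gave a constant-factor approximation for delays $o(T/\log T)$. Their analysis, like Guha's recent work on budgeted learning [7], compares with a linear program that has a constant integrality gap. It does not give vanishing regret.

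### 1.1 Our Results

Throughout, $\delta=d/T$, and *regret* is the per-step loss against the Bayesian optimum with immediate feedback.

**Theorem 1.1** (Proved in Section 3). *There is a constant $c>0$ such that the following holds for $T\ge16$ and $\exp(-c\sqrt{\log T})\le\delta\le1$. For any number of arms and any independent priors, some policy with delay $d$ has regret*
$$O\!\left(\delta^{3/5}\log\frac{\log T}{\delta}\right).$$

**Theorem 1.2** (Proved in Section 4). *There is a constant $\delta_0>0$ such that the following holds for $T^{-1/100}\le\delta\le\delta_0$. There is an instance, with at most three possible rewards per arm, on which every policy with delay $d$, or with batches of size $d$, has regret*
$$\Omega\!\left(\frac{\delta^{3/5}}{\log(1/\delta)}\right).$$

In the common range, the total reward lost is thus $T^{2/5}d^{3/5}$ up to logarithmic factors. In particular, $O((\log T)^{5/3})$ equal batches give the rate of [5] with no assumption on the priors, and the exponent $5/3$ cannot be lowered.

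**Where the exponent comes from.** An arm that is better by $\Delta$ takes about $\Delta^{-2}$ plays to recognize. Making these plays one at a time postpones the verdict by a fraction $\delta/\Delta^2$ of the horizon. Making them in $m$ installments postpones it by only $m\delta$, but wastes a $1/m$ fraction of the plays. The waste can be recovered by abandoning a $1/m$ fraction of such arms, at cost $\Delta/m$. The loss is therefore about $\min(\delta/\Delta^2,\sqrt{\Delta\delta})$, which is largest at $\Delta=\delta^{1/5}$.

For the upper bound, we must show that a near-optimal policy waits for only a few verdicts. We prove that $O(\log(1/\delta))$ changes of plan suffice. For the lower bound, we must leave the policy nothing useful to do while it waits. We build a *fork*: two nearly tied plans, each of which makes the first steps of the other a loss.

**Techniques from earlier work.** Our overflow level adapts the overflow index of [5]. Making plays early and withholding their outcomes is from [8], and truncating arms at small depth appears in [7]. Signatures and Poisson approximation come from work on block-adaptive policies [2, 3, 10]. The scheduling argument is Graham's [6].

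**Limitations.** Theorem 1.1 makes no claim about running time. Our results do not determine the exponent for smaller $\delta$, for batches of adaptively chosen sizes, or for Bernoulli rewards.

## 2 Preliminaries

Arm $i$ has a random reward distribution $D_i$ on $[0,1]$, with mean $p_i$. The $D_i$ are independent. The outcomes of arm $i$ are read from a *tape* of i.i.d. draws from $D_i$. The value of a policy is its expected total reward divided by $T$. We write $OPT$ for the optimal value with immediate feedback.

A policy has *delay* $d$ if its choice at step $t$ uses only outcomes of steps up to $t-d$. It has *batches of size $d$* if the steps are cut into consecutive blocks of $d$, and each choice uses only outcomes of earlier blocks. Every policy of the first kind is also of the second kind.

Whether an arm is ever played is independent of its distribution and tape. We use this fact freely, along with the inequalities of Hoeffding, Azuma and Doob. Symbols introduced in a later section are local to it.

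## 3 Upper Bound for Arbitrary Priors

We may assume that $\delta$ is below a small constant, so that $T$ is large. Let $C_1$ be a large constant, and set
$$\varepsilon=\delta^{3/5},\quad \ell=\log\frac{\log T}{\delta},\quad M=\Big\lceil\frac{2\log T}{\varepsilon^2}\Big\rceil,\quad K=\frac{M\ell}{\varepsilon},\quad \eta=\frac{KM}{\varepsilon T},\quad L=\Big\lceil\frac{C_1\ell}{\varepsilon^2}\Big\rceil.$$
Each of $M$, $K$, $\eta T$ and $L$ is $e^{O(\ell)}=T^{o(1)}$.

### 3.1 Reduction to a Search Game

Let $S(x)$ be the maximum of $\sum_{i\in A}\Pr[p_i>x]$ over sets $A$ of at most $T$ arms. The *overflow level* is
$$\theta=\min\{x\in[0,1]:S(x)\le K\}.$$

An arm is *flagged* at its first history $h$ of length at most $L$, possibly empty, with $\Pr[p_i>\theta\mid h]>\eta$. It is *live* while it is unflagged and has had fewer than $L$ plays. Put $\Delta_k=\sqrt{C_1\ell/k}$. An arm is *late* if, for some $1\le k\le L$, the first $k$ entries of its tape leave it unflagged although $p_i>\theta+\Delta_k$.

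**Lemma 3.1.** *At most $\varepsilon T/M$ arms are flagged at the outset. A procedure that plays at most $2T$ arms in expectation flags at most $2\varepsilon T/M$ further arms in expectation. It plays a late arm with probability at most $2\varepsilon$.*

*Proof.* The first claim follows from $S(\theta)\le K$ and $K/\eta=\varepsilon T/M<T$. By Doob's inequality, the tape of arm $i$ flags it with probability at most $\Pr[p_i>\theta]/\eta$. Also $\sum_i\Pr[i\text{ is played}]\Pr[p_i>\theta]\le2K$. This gives the second claim.

For the third, take an initially unflagged arm, and let $\bar p$ be the mean of its first $k$ outcomes. The event $\{p_i>\theta+\Delta_k,\ \bar p\le\theta+\Delta_k/2\}$ has probability at most $\eta e^{-C_1\ell/2}$. On unflagged histories the posterior odds of $p_i>\theta$ are at most $2\eta$, so
$$\Pr[\text{unflagged},\ p_i>\theta,\ \bar p>\theta+\Delta_k/2]\le2\eta\Pr[p_i\le\theta,\ \bar p>\theta+\Delta_k/2]\le2\eta e^{-C_1\ell/2}.$$
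Hence the arm is late with probability at most $3\eta Le^{-C_1\ell/2}\le\varepsilon/T$. ∎

A *test* of an arm consists of $M$ fresh plays. It is *accurate* if the sample mean $\hat p$ is within $\varepsilon$ of $p_i$. Whatever $D_i$ is, this fails with probability at most $2T^{-4}$. The *prize* $y$ of the test is $(\hat p-\theta-\varepsilon)_+$, rounded down to a multiple of $\varepsilon$. For an accurate test, $p_i\le\theta+y+3\varepsilon$, and $p_i\ge\theta+y$ if $y>0$.

**The search game.** Only live arms may be played. A play of arm $i$ at history $h$ costs $c(h)/T$, where $c(h)=\mathbb E[(\theta-p_i)_+\mid h]$. Flagged arms are tested for free, and the largest prize so far is the *incumbent* $x$. A player who stops after $t$ plays receives $x(1-t/T)_+$, less the costs. It never helps to make more than $T$ plays. The arms flagged at the outset determine the initial incumbent, which is $0$ if there are none.

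We separate the prizes from the other randomness. A play at a live history $h$ yields a prize $y>0$ with some probability $a(h,y)$. This requires $p_i>\theta$ or an inaccurate test, so $\sum_y a(h,y)\le2\eta$. The *null path* $\omega_i$ of arm $i$ is its sequence of histories when each transition is conditioned on giving no positive prize.

From now on, each arm follows its null path, and each play produces its prize by an independent coin with probabilities $a(h,\cdot)$. This is the true law up to an arm's first positive prize. Later plays of that arm are *fictitious*. Allowing them only helps the player.

**The staged game.** This version has $W=\lceil3/\varepsilon^2\rceil$ stages. In a stage, the player makes any number of plays, seeing the null paths but not the coins, and names a threshold $z\ge x$. If the best prize $Y$ of the stage exceeds $z$, there is an *alarm*: $Y$ is announced and becomes the incumbent. Otherwise the prizes of the stage are lost.

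The state consists of the stage number, the histories and the incumbent. Let $U_j$ be the optimal value, as a function of the state at the start of a stage, when at most $j$ more alarms are allowed. Each alarm raises $x$ by at least $\varepsilon$, so $U_j=U_\infty$ for $j\ge1/\varepsilon$.

**Lemma 3.2.** *$OPT\le\theta+\mathbb E\,U_\infty+O(\varepsilon)$, where $U_\infty$ is evaluated at the initial state.*

*Proof.* Simulate an optimal bandit policy in the search game, sampling the outcomes of non-live arms from their posteriors. A play of a live arm has expected reward at most $\theta-c(h)+\eta$. Unless a played arm is late or a test is inaccurate, each of the other $T-t$ plays has mean at most $\theta+x+3\varepsilon$. So the search game has value at least $OPT-\theta-O(\varepsilon)$.

In the staged game, take $z=x$. We may assume that all coins of a stage are revealed at its end, because they affect the state only through $x$. Take an optimal Markov policy for the search game. In each stage, run it for up to $\lceil\varepsilon^2T\rceil$ plays as if the incumbent stayed fixed. If a coin raised its incumbent, roll the simulation back to just after the first such coin, and store the later outcomes for reuse. There are at most $1/\varepsilon$ rollbacks. Thus $W$ stages suffice, and $O(\varepsilon T)$ plays go unused. Each unused play loses at most $2/T$. ∎

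### 3.2 Few Alarms Suffice

A *prize tree* is a finite rooted tree. Each node $v$ has a cost $c_v$ and an independent random prize $Y_v\in[0,1]\cap\varepsilon\mathbb Z$. Each leaf has a weight $w_v\in[0,1]$. A walker starts with some incumbent and goes from the root to a leaf, paying the costs and seeing the prizes. It then receives the leaf's weight times its final incumbent. Let Val be the optimal value.

An *alarm strategy* names a threshold at each node, as above. It sees and keeps a prize only if the prize exceeds the threshold.

**Lemma 3.3.** *For every prize tree and $\zeta\in(0,1)$, some deterministic alarm strategy has value at least $\mathrm{Val}-\zeta$ and satisfies $\Pr[\text{more than }j\text{ alarms}]\le2^{-j}/\zeta$ for all $j$.*

*Proof.* Add a dummy node above the root. Let $V_v(x)$ be the optimal value after visiting $v$, for a real incumbent $x\ge0$. At a leaf $V_v(x)=w_vx$. Otherwise
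$$V_v(x)=\max_{u\text{ child of }v}\big\{-c_u+\mathbb E\,V_u(\max(x,Y_u))\big\}.$$
By induction, $V_v$ is convex and piecewise linear, with right derivative $\rho_v\in[0,1]$. Let $u(v,x)$ be a child that is optimal on some interval $[x,x']$ with $x'>x$. Then
$$\rho_v(x)=\Pr[Y_u\le x]\,\rho_u(x)\qquad\text{for }u=u(v,x).\tag{1}$$
Let $b_u$ be the largest $b\in[0,1]\cap\varepsilon\mathbb Z$ with $\rho_u(b)<\zeta$, or $0$ if there is none.

The strategy keeps a *level* $z$, initially the incumbent. From $v$ it moves to $u=u(v,z)$, raises $z$ to $\max(z,b_u)$, and names this as its threshold. On an alarm it sets $z=Y_u$.

*Value.* If the strategy were paid for its final level, it would earn at least Val, since every $V_u$ is non-decreasing. After the first alarm, the level equals the incumbent and its slope is at least $\zeta$. By (1) and convexity the slope then never decreases, so the level is never again raised without an alarm.

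The final level can therefore exceed the incumbent only on the walk with no alarms, which is deterministic. Let $v$ be the last node of that walk at which the level is raised, say to $z$. By iterating (1), the probability of no alarm after $v$, times the weight of the leaf, equals $\rho_v(z)<\zeta$. So the overpayment is at most $\zeta$.

*Alarms.* After the first alarm, a node with alarm probability $q$ multiplies the slope by at least $1/(1-q)$. The slope stays in $[\zeta,1]$, so $\sum q\le\log(1/\zeta)$ on every path. If $A$ counts the alarms after the first, then $2^Ae^{-\sum q}$ is a supermartingale. Hence $\mathbb E\,2^A\le1/\zeta$. ∎

### 3.3 Plans

A policy for the staged game also reacts to the null paths. We now show that, between alarms, each arm need only react to its own.

Put $J=\lceil4\log_2(1/\varepsilon)\rceil$ and fix a starting state. Let $\mathcal T$ be the tree of sequences of stage results with at most $J+1$ alarms. A result is either "no alarm" or an announced prize. A node represents the stage that follows its sequence. The number of nodes is
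$$D\le W(1+W/\varepsilon)^{J+1}=e^{O(\log^2(1/\varepsilon))}.$$

Give a play at history $h$ the non-negative feature vector $\phi(h)=(1,\ c(h),\ (Ta(h,y))_y)$. Its $\ell_1$ norm is at most $B=2+2\eta T$. If the constant $c$ in Theorem 1.1 is small enough, then $Q=DLB/\varepsilon\le T^{1/50}$. Put $\xi=T^{-1/10}$, so that $\xi\le\varepsilon^2$.

Suppose a set of plays is attached to each node. The resulting *signature* lists, for each node, the sum of $\phi/T$ over its plays.

A *plan* gives each arm $i$ randomized stopping times $\sigma_{i,v}$ of its own null path. They are non-decreasing down $\mathcal T$, and their randomization is independent across arms. The plays attached to $v$ are those that advance each arm to $\sigma_{i,v}$. Let $\mathcal K$ be the set of expected signatures of plans. It is convex, because each arm can randomize between two plans.

**Lemma 3.4.** *Fix a deterministic policy that makes at most $T$ plays. For null paths $\omega$, attach to each node the plays that the policy makes in that stage when told that node's results, and none if those results are impossible. Let $s(\omega)$ be the signature. With probability at least $1-\xi$, the $\ell_1$ distance from $s(\omega)$ to $\mathcal K$ is at most $\xi$.*

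*Proof.* Let $\Psi(\mu)=\sup_{k\in\mathcal K}\langle\mu,k\rangle$. By duality, the distance equals the maximum of $\langle\mu,s(\omega)\rangle-\Psi(\mu)$ over $\|\mu\|_\infty\le1$.

Fix $\mu$. For each arm, set $g_v(h)=0$ at non-live histories, and otherwise
$$g_v(h)=\max\Big\{\sum_{u\text{ child of }v}g_u(h),\quad\langle\mu_v,\phi(h)\rangle+\mathbb E[g_v(h')\mid h]\Big\},$$
where $h'$ is the next history on the null path. Then $0\le g_v\le Q$. Let $G$ be the sum over arms of $g_{\rm root}$ at the starting histories. The plan that follows the maximizing choices shows that $G\le T\Psi(\mu)$.

Any play from $h$ to $h'$ at node $v$ satisfies
$$\langle\mu_v,\phi(h)\rangle\le g_v(h)-g_v(h')+\big(g_v(h')-\mathbb E[g_v(h')\mid h]\big).$$
Sum over all plays, and use $g_v\ge\sum_ug_u$ at the end of each stage. The sum telescopes to
$$T\langle\mu,s(\omega)\rangle\le G+\sum_vM_v,$$
where $M_v$ collects the bracketed terms at $v$.

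With the results leading to $v$ held fixed, the policy simply reads independent Markov chains adaptively. So $M_v$ is a martingale sum of at most $T$ terms, each bounded by $Q$. By Azuma's inequality, $\Pr[M_v>\xi T/(2D)]\le\exp(-T^{0.7})$.

Take a union bound over $v$ and over the $e^{O(Q\log T)}$ vectors $\mu$ whose coordinates are multiples of $1/T$. Round any other $\mu$ downward to such a vector. This does not increase $\Psi$, since signatures are non-negative. It changes $\langle\mu,s(\omega)\rangle$ by at most $DB/T\le\xi/2$. ∎

A *plan policy* walks down $\mathcal T$, making the plays of a fixed plan at each node it visits. It chooses its thresholds and its next node from the stage results alone. It may move to any child, whatever that child's label.

**Lemma 3.5.** *From every state, some plan policy has at most $J$ alarms, makes at most $2T$ plays in expectation, and has value at least $U_\infty-O(\varepsilon)$.*

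*Proof.* A signature $s$ defines a prize tree on $\mathcal T$. Its first two coordinates give the leaf weights $(1-t/T)_+$ and the costs. Its other coordinates are the means of independent Poisson counts, one for each $y$. The prize $Y_v$ is the largest $y$ with a positive count, or $0$.

Suppose $s$ has at most $T$ plays on every path, so that its payoffs lie in $[-1,1]$. Run any strategy with the actual coins, on plays with signature $s'$. Then
$$|\text{value with the coins}-\text{value in the prize tree of }s|=O(\|s-s'\|_1+\xi).\tag{2}$$
Indeed, changing costs and weights changes each payoff by at most $\|s-s'\|_1$. Each coin can be coupled to Poisson counts except with probability $4\eta^2$, and there are at most $T\|s'\|_1$ coins. Poisson variables can be coupled except with probability at most the difference of their means.

Apply Lemma 3.4 to a policy attaining $U_{J+1}$. By (2), $\mathbb E\,\mathrm{Val}(s(\omega))\ge U_{J+1}-O(\xi)$. So some $s=s(\omega)$ has $\mathrm{Val}(s)\ge U_{J+1}-O(\xi)$ and lies within $2\xi$ of the expected signature of a plan.

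Let $s'$ be the random signature of that plan. Each coordinate of $s'$ is a sum of independent terms in $[0,LB/T]$, with total mean at most $B+1$. Its variance is $O(LB^2/T)$, and therefore $\mathbb E\|s'-s\|_1\le3\xi$. This bounds the expected number of plays by $2T$.

Take the strategy of Lemma 3.3 for $s$, with $\zeta=\varepsilon^2$. After its $J$th alarm, let it use threshold $1$ and follow any fixed path. This loses $O(\varepsilon^2)$. By (2), the resulting plan policy has value at least $U_{J+1}-O(\varepsilon^2)$.

In particular, $U_{J+1}\le U_J+O(\varepsilon^2)$ at every state. Conditioning on the first alarm shows that $\sup(U_{j+1}-U_j)$, taken over all states, is non-increasing in $j$. Summing over at most $1/\varepsilon$ values of $j$ gives $U_\infty\le U_{J+1}+O(\varepsilon)$. ∎

### 3.4 Analysis

Cut each tape into *chunks* $(n_{j-1},n_j]$, where
$$n_0=0,\qquad n_j=n_{j-1}+1+\lfloor\varepsilon n_{j-1}^{3/2}\rfloor.$$

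> **The Delayed Policy**
>
> 1. Test the arms flagged at the outset. Also test the $\lceil\varepsilon T/M\rceil$ arms with the largest $\Pr[p_i>\theta-\varepsilon]$, or all arms if there are fewer. The one of these with the highest sample mean is the *fallback* arm.
> 2. Draw independent uniform $u_i\in[0,1]$. Chunk $j$ of arm $i$ is *real* if $u_i>2\varepsilon\sqrt{n_j}$. A later test is real if its arm was flagged in a real chunk.
> 3. Run the plan policy of Lemma 3.5 on fresh plays. Real chunks and tests are played in full, on the schedule below. All other outcomes, including fictitious ones, are simulated from their conditional laws given the arm's history in this run.
> 4. For the remaining steps, play the arm that supplied the incumbent, if the incumbent is positive and came from a real test. Otherwise play the fallback arm.

**Figure 1:** The Delayed Policy. It is cut off after $T$ steps.

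The real chunks of an arm form a prefix of its tape. The simulated run has the same law as in the staged game, and is independent of the $u_i$.

Call the real chunks and the real test of an arm its *jobs*. A real chunk ends below $\varepsilon^{-2}$, and at most $1+1/(\varepsilon\sqrt x)$ chunks start in $[x,2x)$. Summing over dyadic $x\ge\varepsilon^{-2/3}$ shows that each arm has at most $R=O(\varepsilon^{-2/3})$ jobs. A job is *needed* if the run uses at least one of its outcomes.

**The schedule.** The *default path* is the path that the plan policy will take if there are no more alarms. A job is *due* at the first node of this path that would need it, and never if there is no such node. It is *available* once the outcomes of all earlier jobs of its arm have arrived. Its due node is then known, because the $\sigma_{i,v}$ are stopping times.

At each step, make one play of an unfinished available job with the earliest due node. If there is none, play any arm and ignore the outcome.

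**Lemma 3.6.** *Step 3 spends at most $(J+1)Rd$ steps on anything other than needed jobs.*

*Proof.* Split the execution into at most $J+1$ periods, at the moments when alarms become known. In one period, let $v$ be the node of the next alarm, or the final leaf. Call a job *urgent* if it is due at or before $v$. Urgent jobs are needed. Due nodes are non-decreasing along an arm, so the period ends as soon as the outcomes of all urgent jobs have arrived.

Let $i$ be the arm whose urgent outcomes arrive last. At each step of the period, either $i$ is waiting for feedback, or it has an available urgent job. In the second case some urgent job is played. The first case occurs at most $Rd$ times. ∎

*Proof of Theorem 1.1.* We compare the policy with its simulated run.

*Plays and costs.* Let $\sigma_i$ be the number of non-fictitious plays of arm $i$ in the run. Let $r_i$ be the total length of its needed real chunks. Let $j$ be the last chunk that meets $[1,\sigma_i]$ and has $2\varepsilon\sqrt{n_j}<1$. (If there is none, $r_i=0$.) Averaging over $u_i$,
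$$\mathbb E[r_i\mid\text{run}]=\sum_{k\le j}(1-2\varepsilon\sqrt{n_k})(n_k-n_{k-1})\le n_j-\tfrac43\varepsilon n_j^{3/2}\le n_{j-1}+1\le\sigma_i.\tag{3}$$
The number $r_i$ is determined before any simulated outcome of arm $i$ is used. So the joint law of $(r_i,p_i)$ is unchanged if the simulated non-fictitious outcomes of that arm are drawn from $D_i$ instead. In that version, $u_i$ is independent of $(\sigma_i,p_i)$. By (3), $\mathbb E[r_i(\theta-p_i)_+]/T$ is therefore at most the expected cost of arm $i$ in the game.

By (3) and Jensen's inequality, $\mathbb E[x(1-\sum_ir_i/T)_+]$ is at least the expected terminal payment in the game.

*Other steps.* By Lemmas 3.1 and 3.6, Step 1, the needed tests, and the unneeded steps together take $O(\varepsilon T+JRd)$ steps in expectation. Each such step loses $O(1/T)$.

*The fallback arm.* Suppose $\theta\ge\varepsilon$. Then $S(\theta-\varepsilon)>K$, so the candidates' probabilities of exceeding $\theta-\varepsilon$ sum to at least $\ell$. Hence the fallback arm has mean at least $\theta-3\varepsilon$, except with probability $O(\varepsilon)$. This is trivial if $\theta<\varepsilon$.

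*The incumbent.* The probability of any inaccurate test, or any fictitious positive prize, is $O(T^{-3}+\eta^2LT)=O(\varepsilon)$. Suppose the final incumbent $x$ came from an arm flagged at its $k$th play. By Lemma 3.1, $x\le\sqrt2\,\Delta_k$ outside a set of runs of probability $O(\varepsilon)$.

Given the run, the chunk containing play $k$ is simulated with probability $O(\varepsilon\sqrt k)$, because it ends by $2k$ whenever $k\le\varepsilon^{-2}$. The expected loss from simulated incumbents is thus $O(\varepsilon\sqrt\ell)$.

Combining these bounds with Lemmas 3.2 and 3.5, the regret is
$$O(\varepsilon\sqrt\ell+\delta JR)=O\big(\varepsilon\sqrt\ell+\delta\varepsilon^{-2/3}\log(1/\varepsilon)\big)=O(\delta^{3/5}\ell).\qquad∎$$

## 4 Lower Bound

The instance has *fork arms* and *search arms*. The search arms hide a bit $X$, and the best use of the fork arms depends on $X$.

### 4.1 The Fork

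A fork arm has a constant reward, which its first play reveals. It is a *winner* with probability $O(1/T)$, and otherwise a *dud*. There are three types: $A$, $B$ and $E$.

Every search arm has mean $\mu$ or $\mu+\Delta$. Both means lie above the duds' rewards and below the winners' rewards. Let $X=1$ if some search arm has mean $\mu+\Delta$, and $X=0$ otherwise.

Fix $X$. A *word* is a sequence of $T$ letters from $\{A,B,E,S,P\}$. The first three letters play a new fork arm of that type, within the supply. The letter $S$ earns $\mu$, and $P$ earns $\mu+X\Delta$. The value of a word is the expected total reward from following it until the first winner appears, and continuing optimally from there.

Let $V_X$ be the largest value of a word. The *loss* of a word is its shortfall from $V_X$. Let $G_X(k)$ be the least loss among words that begin with $k$ letters $S$, and put $\beta_X(k)=G_X(k+1)-G_X(k)$. The *right* letter is $A$ if $X=0$, and $B$ if $X=1$.

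**Lemma 4.1** (Proved in Appendix A). *There are constants $c_0,C_0>0$ such that, for all small $\Delta$ and large $T$, there are fork arms and $\mu\in[1/3,2/3]$ with the following properties. Let $t_0=\lfloor c_0\Delta T\rfloor$.*

*(a) We have $0\le\beta_X(k)\le C_0$ for all $k$, and $\beta_X(k)\ge c_0$ for $k<t_0$.*

*(b) Mark any $k$ letters $S$ among the first $t_0$ letters of a word. Let $b$ count the unmarked letters among the first $t_0$ that are not right. Let $I$ count the pairs in which an unmarked letter precedes a marked one. Then the loss is at least $G_X(k)+c_0b-C_0I/T$.*

The *loss of a policy* is $\mathbb E\,V_X$ minus its expected total reward. It suffices to consider deterministic policies.

### 4.2 The Search Arms

Let $\Delta=\delta^{1/5}$, $\alpha=\lceil10\log_2(1/\Delta)\rceil$ and $H=2^\alpha$. Define $\Lambda$ by
$$\Big(1-\frac1\Lambda\Big)^{1+\alpha}\cdot\frac{(1+4\Delta)^{-\alpha}+(1-4\Delta)^{-\alpha}}2=1.\tag{4}$$
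Then $\Lambda=(1+o(1))/(8\alpha\Delta^2)$ as $\delta\to0$.

There are $N=\lfloor d\Lambda/\kappa^2\rfloor$ search arms, where $\kappa$ is a large constant. Implicit constants below do not depend on $\kappa$, and $\delta_0$ is chosen after $\kappa$. We have
$$N=\Theta\Big(\frac{\delta^{3/5}T}{\kappa^2\alpha}\Big),\qquad N\Lambda=o(t_0),\qquad d=o(N),\qquad T/H=o(N),\qquad H\le2T^{1/50}.$$

Each search arm is *good* with probability $1/(N+1)$, and otherwise *plain*.

- A plain arm returns $\mu$ with probability $1/\Lambda$. We call this outcome a *tell*. Otherwise it returns $\mu\pm\frac14$ with equal probabilities.
- A good arm returns $\mu\pm\frac14$ with probabilities $\frac12\pm2\Delta$.

Let $Z_i$ be the likelihood ratio of good to plain for arm $i$. A tell sets it to $0$, and the other outcomes multiply it by $(1\pm4\Delta)/(1-1/\Lambda)$. The arm is *open* until $Z_i$ leaves $[1/2,H]$. It is then *closed*, and $Z_i$ is frozen. A step is *useful* if it plays an open search arm. These notions use all earlier outcomes, whether or not the policy has seen them.

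We study the run of a policy when all fork arms are duds. At the start of step $t$, let $k_t$ and $u_t$ be the numbers of useful and non-useful steps so far. Let $Y_t$ be the number of open arms with $Z_i\ge2$. Put
$$y_t=\Big(1-\frac{k_t}{N\Lambda}\Big)_+,\qquad q_t=\prod_{i\text{ open}}\Big(1+\frac{Z_i}N\Big)-1,\qquad f(y)=\exp(y^{1+1/\alpha})-1.$$

Write $\Pr_0$ and $\mathbb E_0$ for conditioning on $X=0$, and let $\pi_0=\Pr[X=0]\ge1/e$. A given set $R$ is the set of good arms with probability $\pi_0N^{-|R|}$. So for every event $\mathcal E$ determined before step $t$,
$$\Pr[\mathcal E,\ X=1,\ \text{all good arms are open at step }t]=\pi_0\,\mathbb E_0[\mathbf 1_{\mathcal E}\,q_t].\tag{5}$$

**Lemma 4.2.** *For any policy, with $\Pr_0$-probability at least $1-T^{-2}$, the following hold for all $t$.*

*(a) There are $Ny_t+O(N/H)$ open arms, and $k_t\le N\Lambda(1+O(1/H))$.*

*(b) $q_t\ge f(y_t)+Y_t/(2N)-O(1/H)$.*

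*(c) If every useful step plays an open arm with the largest $Z_i$, then $q_t\le f(y_t)+O(1/\Lambda)$.*

*Proof.* The number of tells on useful steps, minus $k_t/\Lambda$, is a martingale. By (4), so is $\sum_iZ_i^{-\alpha}\mathbf 1_{Z_i>0}$, which starts at $N$. Both have increments $O(H)$. By Azuma's inequality, both stay within $T^{0.6}\le N/H$ of their initial values, except with probability $o(T^{-2})$.

By Doob's inequality, applied to $Z_i$ and to $Z_i^{-\alpha}\mathbf 1_{Z_i>0}$, a tape closes its arm without a tell with probability at most $2/H$. Except with probability $o(T^{-2})$, at most $3N/H$ tapes do so. This gives (a).

Put $y=y_t$ and $z=y^{1/\alpha}$. The function
$$\varphi(Z)=Z+\frac{z^{\alpha+1}}\alpha Z^{-\alpha}-z\Big(1+\frac1\alpha\Big)$$
is non-negative, has its minimum $0$ at $Z=z$, and is at least $1/2$ for $Z\ge2$. The sum of $Z_i^{-\alpha}$ over open arms is at most $N+N/H$. Using (a), we get
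$$\sum_{\rm open}Z_i\ge Ny^{1+1/\alpha}+\sum_{\rm open}\varphi(Z_i)-O(N/H).\tag{6}$$
If no arm has closed with $0<Z_i<1/2$, then (6) is an equality up to $O(N/H)$. Also $\log(1+q_t)=\sum_{\rm open}Z_i/N+O(H^2/N)$. This gives (b).

For (c), let $z^*\le1$ be the running minimum of the largest open $Z_i$. By induction, all open arms but at most one have $Z_i\in[(1-4\Delta)z^*,z^*]$. If $y\le H^{-1/2}$, this and (a) already give $q_t=O(H^{-1/2})=O(1/\Lambda)$.

Otherwise, the bound on $\sum Z_i^{-\alpha}$ gives $(z^*)^\alpha\ge y/3$, so $z^*>0.6$. Hence no arm has closed with $0<Z_i<1/2$. The average of $Z_i^{-\alpha}$ over the clustered arms is then $(1+O(H^{-1/2}))/y$, so each of them has $Z_i=z(1+O(\Delta))$. For these arms $\varphi(Z_i)=O(\alpha\Delta^2)=O(1/\Lambda)$. The one remaining arm contributes $O(H)$. The equality case of (6) gives (c). ∎

### 4.3 Analysis

Define the benchmark
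$$\mathcal B=\pi_0\sum_{0\le k<N\Lambda}F(k),\qquad F(k)=\beta_0(k)+\beta_1(k)\,f\Big(1-\frac k{N\Lambda}\Big).$$

**Lemma 4.3.** *Some policy with immediate feedback has loss at most $\mathcal B+O(N)$.*

*Proof.* Always play an open arm with the largest $Z_i$. When an arm closes without a tell, check it by playing it until a tell appears, at most $\lceil3\Lambda\log T\rceil$ times. If none appears, declare the arm good and $X=1$. If all arms give tells, declare $X=0$. Then follow the best word that begins with as many letters $S$ as there have been plays.

The declaration is wrong with probability at most $NT^{-3}$. The checks take $O(N\Lambda/H+\Lambda\log T)=O(N)$ plays in expectation. By Lemma 4.1(a) and (5), the loss is at most
$$\pi_0\,\mathbb E_0\sum_{t\text{ useful}}\big(\beta_0(k_t)+\beta_1(k_t)q_t\big)+O(N).$$
Here $q_t=O(1)$ always, since at most one open arm has $Z_i>1$. Lemma 4.2(a) and (c) complete the proof. ∎

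Let $\sigma$ be the first step at which $y_\sigma<1/200$ or $u_\sigma\ge N\Lambda$. Then $\sigma\le 2N\Lambda+2<t_0$. Define
$$\Xi=\sum_{t<\sigma}\Big(\mathbf 1[t\text{ is not useful}]+\frac{Y_t}N\Big).$$
The first term counts steps that do not advance the search. The second counts promising arms that are left waiting.

**Lemma 4.4.** *Every policy has loss at least $\mathcal B+\Omega(\mathbb E_0\Xi)-O(N)$.*

*Proof.* Condition on the types and tapes of the search arms. Until its first winner, the policy follows a fixed sequence of plays. Turn this sequence into a word as follows. Among the first $t_0$ steps, write a marked $S$ for each useful step taken while no good arm is closed. Write its type for each new fork arm, and $P$ for every other step.

The value of this word bounds the policy's reward, except for an extra $\Delta$ on each marked play of a good arm. For a good arm, $\log Z_i$ has drift at least $1/\Lambda$, so the arm closes after $O(\alpha\Lambda)$ plays in expectation. There is at most one good arm in expectation. The extra reward is therefore $O(N)$.

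Apply Lemma 4.1(b). A marked step $t$ contributes
$$\beta_X(k_t)-C_0u_t/T\ \ge\ w_t\,\beta_X(k_t),\qquad w_t=(1-2u_t/t_0)_+,$$
since $t_0/T$ is small. A non-useful step is not right for at least one value of $X$. By (5), the loss is at least
$$\pi_0\,\mathbb E_0\Big[\sum_{\substack{t\le t_0\\\text{useful}}}w_t\big(\beta_0(k_t)+\beta_1(k_t)q_t\big)+\sum_{\substack{t\le t_0\\\text{not useful}}}c_0\min(1,q_t)\Big]-O(N).\tag{7}$$

Fix $k<N\Lambda$, and let $u(k)$ count the non-useful steps $t\le t_0$ with $k_t\le k$. If a useful step $t\le t_0$ has $k_t=k$, its weight is at least $1-2u(k)/t_0$. If there is no such step, then $u(k)\ge t_0/2$. Hence
$$\sum_{\substack{t\le t_0\text{ useful}\\k_t<N\Lambda}}w_tF(k_t)\ \ge\ \sum_{k<N\Lambda}F(k)-\frac2{t_0}\sum_{\substack{t\le t_0\\\text{not useful}}}\ \sum_{k_t\le k<N\Lambda}F(k).$$
Since $N\Lambda=o(t_0)$, the last term charges each non-useful step only $o(1)\,y_t+O(1/t_0)$.

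All summands in (7) are non-negative, so we may restrict to the event of Lemma 4.2. There $\min(1,q_t)\ge y_t/2-O(1/H)$, because $y^{1/\alpha}\ge1/2$ for $y\ge1/H$. Each non-useful step thus pays its charge and has $\Omega(y_t)$ left over. Before $\sigma$, this surplus is $\Omega(1+Y_t/N)$.

Each useful step before $\sigma$ has $w_t\ge1/2$. By Lemma 4.2(b), it has surplus $\Omega(Y_t/N)$ over $w_tF(k_t)$. The errors total $O(1+T/H)=O(N)$. ∎

**Lemma 4.5.** *Every policy with batches of size $d$ has $\mathbb E_0\Xi=\Omega(\kappa N)$.*

*Proof.* Extend the sum $\Xi$ to the end of every batch that starts before $\sigma$. This adds at most $2d=o(N)$.

A *visit* consists of the $m\ge1$ plays given to one search arm in one such batch. It is *counted* if the arm is open at the start of the batch, and either $m>\Lambda$ or $Z_i\in[6,61]$ at that time. This is determined when the batch starts.

Conditioned on no tell, over $O(\Lambda)$ plays $\log Z_i$ stays within $o(1)$ of a line of slope $1/\Lambda$ with probability $1-o(1)$. This follows from Doob's inequality, since $\Lambda\Delta^2=O(1/\alpha)$.

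Consider a counted visit. All its plays after a tell are non-useful. If $m>\Lambda$, there are $\Omega(m)$ such plays in expectation. If $m\le\Lambda$, there are $\Omega(m(m-1)/\Lambda)$. In the latter case, with probability at least $1/4$, the arm also counts toward $Y_t$ throughout the batch. Its expected contribution is then at least a constant times
$$\frac dN+\frac{m(m-1)}\Lambda\ \ge\ \frac{\kappa^2+m(m-1)}\Lambda\ \ge\ \frac{m\kappa}\Lambda.$$
So each play in a counted visit contributes $\Omega(\kappa/\Lambda)$ in expectation.

It remains to count these plays. If $u_\sigma\ge N\Lambda$ with probability at least $1/4$, then $\mathbb E_0\Xi\ge N\Lambda/4$ and we are done. Assume not.

Call a tape *slow* if $|\log Z_i-j/\Lambda|\le0.1$ after $j$ plays, for every $j\le4\Lambda$. This has probability $e^{-4}-o(1)>1/60$. So with probability at least $1/3$, there are at least $N/70$ slow tapes and, by Lemma 4.2(a), at most $N/140$ open arms at step $\sigma$. Then at least $N/140$ slow arms have been played more than $4\Lambda$ times.

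Take a play of such an arm with index in $(3\Lambda,4\Lambda]$. Its visit either has $m>\Lambda$, or starts with $Z_i\in[6,61]$. In both cases it is counted. The counted visits therefore contain $\Omega(N\Lambda)$ plays in expectation. ∎

*Proof of Theorem 1.2.* By Lemmas 4.3–4.5, every policy with batches of size $d$ earns $\Omega(\kappa N)-O(N)$ less than the optimum. For a large enough constant $\kappa$, this is at least $N$. Finally, $N/T=\Omega(\delta^{3/5}/\log(1/\delta))$. ∎

## A Proof of Lemma 4.1

Let $\tau$ be a small constant and $\lambda=\sqrt\tau$. Here $o(\cdot)$ refers to $\tau\to0$, uniformly over words, with $T$ large and $\Delta$ small in terms of $\tau$.

Subtract $1/2$ from all rewards. A winner is either *gold*, paying $1/2$, or *silver*, paying $\tau^{5/4}$.

| Type | Supply | Pr[gold] | Pr[silver] | Reward of a dud |
|---|---|---|---|---|
| $A$ | $T$ | $1/(2T)$ | $\tau^{-1/2}/T$ | $-\frac14+\tau-\tau^{3/4}+\frac{17}{12}\tau^{3/2}$ |
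| $B$ | $\lfloor2\tau T\rfloor$ | $1/(2T)$ | $0$ | $-\frac14+\tau$ |
| $E$ | $T$ | $1/(4T)$ | $2\tau^{-1/4}/T$ | $-\frac18-\frac98\tau$ |

The idea is that only type $B$ is worth playing after silver is found. Using $A$ in place of $B$ saves the supply of $B$. This makes silver more valuable, and so makes further use of $A$ more attractive.

**The value of a word.** Measure time by $v=t/(\tau T)$, per-step rewards in units of $\tau/8$, and total rewards in units of $\tau^2T/8$. First consider words without $S$, in which $P$ earns $x\tau^2/8$ in the original units, for a parameter $|x|\le1/10$.

The *wage* of a letter is its expected reward when a winner is credited as if it were played at all remaining steps. Up to terms that vanish as $T\to\infty$,
$$w_A=8-2v+\tfrac{34}3\lambda-8\tau^{3/4}v,\qquad w_B=8-2v,\qquad w_E=7-v-16\tau v,\qquad w_P=\tau x.$$
Per unit of $v$, the letter $A$ finds silver at rate $\lambda$. All other winners appear at rate $o(\lambda)$.

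After gold, it is optimal to keep playing it. After silver, the gain from a new arm over keeping the silver is negative for types $A$ and $E$. For type $B$ it decreases in $v$, and equals $8-2v-o(1)$ for bounded $v$. So the optimal continuation plays $B$ until it finds gold, the gain becomes negative, or the supply runs out. With $r\tau T$ arms of type $B$ left, this yields the bonus
$$\Phi(v,r)=\int_v^{v+r}(8-2s)_+\,ds+o(1).$$
One more such arm adds $(8-2v-2r)_++o(1)$ in per-step units.

The value $J_x$ of a word is a sum over its steps. Each step contributes its wage plus its expected bonus, multiplied by the probability that there was no earlier winner.

A fork letter at $v>9$ has wage below $-1$ and no bonus, so replacing the last such letter by $P$ raises the value. Call a word *short* if it has no such letters. For a short word, let $U$ be the total duration of its letters $A$. Then $J_x$ is affine in $x$, with
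$$\frac{dJ_x}{dx}=1-\lambda U+o(\lambda).\tag{8}$$
Also $J_x=x+\mathcal W+O(\lambda)$, where $\mathcal W$ is the integral of the leading wages: $8-2v$ for $A$ and $B$, $7-v$ for $E$, and $0$ for $P$.

**Competitive words.** The maximum of $\mathcal W$ is $25$. It is attained by using $A$ or $B$ on $[0,1]$, then $E$ on $[1,7]$, and then $P$. Call a short word *competitive* if $J_x\ge x+25-\lambda$. Such a word has $\mathcal W\ge25-O(\lambda)$, so it follows this pattern outside a set of times of measure $o(1)$.

In any word with the latter property, consider a letter $A$ at time $v\le1$, preceded by duration $u$ of letters $A$. The remaining supply of $B$ is $2-v+u+o(1)$. Finding silver earns the bonus and forfeits the rest of the word. Including the extra wage of $A$, its effect per unit time, divided by $\lambda$, is
$$\frac{34}3+\int_v^{2+u}(8-2s)\,ds-\Big(25+x-\int_0^v(8-2s)\,ds\Big)+o(1)=-\frac53+4u-u^2-x+o(1).$$
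Integrating over $u$ gives
$$J_x=x+\mathcal W+\lambda\big(\psi(U)-xU\big)+o(\lambda),\qquad\psi(U)=-\tfrac13U(1-U)(5-U),\tag{9}$$
where $0\le U\le1+o(1)$.

Now change one letter at a time $v\le\tau$ in a competitive word. Changing $B$ to $A$ has the effect just computed, with $u=o(1)$. It also leaves one more arm of type $B$ for every later silver. In per-step units, the total change is
$$\lambda\Big(-\frac53-x+\int_0^U(4-2u)\,du\Big)+o(\lambda)=\lambda\big(\psi'(U)-x\big)+o(\lambda).\tag{10}$$
Changing $A$ to $B$ has the opposite effect. Changing $E$ or $P$ to either $A$ or $B$ gains at least $1-o(1)$. The supply of $B$ permits these changes, since a competitive word uses at most $1+o(1)$ of its $2$ units.

**The tie.** Maximize $J_x$ separately over short words with $U<1/2$ and with $U\ge1/2$. By (9), the two maxima are
$$x+25+o(\lambda)\qquad\text{and}\qquad x+25-\lambda x+o(\lambda).$$
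By continuity, they are exactly equal at some $x_0=o(1)$. By (9), every short word within $o(\lambda)$ of optimal at $x_0$ has $U=o(1)$ or $U=1+o(1)$. Both kinds occur among the optimal words.

Restoring the original rewards, set
$$\mu=\tfrac12+x_0\tau^2/8-\Delta/2.$$
Then the letter $P$ earns $\Delta/2$ less than at the tie when $X=0$, and $\Delta/2$ more when $X=1$.

Take a short word whose loss, in the original units, is below $\lambda\Delta T/4$. Replace its letters $S$ by $P$, which does not increase the loss. As $\Delta$ is small, the result is within $o(\lambda)$ of optimal at $x_0$. If $U=X+o(1)$, then by (8) a tied optimum of the other kind beats it by at least $(\lambda-o(\lambda))\Delta T/2$. This is a contradiction, so $U=1-X+o(1)$.

We have $\psi'(0)=-5/3$ and $\psi'(1)=4/3$, and the letters $S$ affect (10) only by $o(\lambda)$. Fixing $\tau$ small enough, we obtain a constant $c_1>0$ such that:

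> $(*)$ In a short word with loss below $\lambda\Delta T/4$, replacing any non-right letter among the first $\tau^2T$ by the right letter lowers the loss by at least $c_1$.

**Conclusion.** Each fork letter finds a winner with probability $O(1/T)$. One step of time, or one arm of supply, changes the continuation after a winner by $O(1)$. So there is a constant $C_0\ge c_1$ with two properties. Replacing a letter by $S$ changes the value by at most $C_0$. Swapping $S$ with a neighboring letter changes it by at most $C_0/T$.

Choose $c_0<\min(c_1,\ \tau^2,\ \lambda/(4C_0))$, so that $C_0t_0<\lambda\Delta T/4$.

For (a), the bounds $0\le\beta_X(k)\le C_0$ are now immediate. For $k<t_0$, a word attaining $G_X(k+1)$ is short and has loss at most $C_0t_0$. Applying $(*)$ to its $(k+1)$st letter gives $\beta_X(k)\ge c_0$.

For (b), move the marked letters to the front. This changes the loss by at most $C_0I/T$. Then make the word short, which does not increase the loss. If the loss is now at least $\lambda\Delta T/4$, it exceeds $C_0t_0\ge G_X(k)+c_0b$. Otherwise apply $(*)$ in turn to the $b$ unmarked letters that are not right. Each application lowers the loss by at least $c_0$, and the final word still has loss at least $G_X(k)$. ∎
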